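# Reverse triangle inequalities and a sharp set-valued Ekeland variational principle in the Hausdorff distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a set-valued Ekeland variational principle which bounds every improvement in Kuroiwa's set order, measured in the Hausdorff distance, and we determine its optimal form. In $\mathbb R^m$, the $q$-th power of the improvement can be bounded by a small multiple of the displacement exactly when $q\ge m$ for arbitrary bounded values, and exactly when $q\ge (m+1)/2$ for convex values. For the componentwise order the conditions are $q\ge\min\{N,m\}$ for $N$-point values and $q>1$ for polytopes with at most $N$ vertices, $N\ge2$. In $\ell^p$ the threshold for $N$-point values is $pN$. The main geometric step is that nested polytopes with a bounded number of vertices have bounded $q$-variation for every $q>1$. We deduce an error bound for minimal solutions and an Arrow–Barankin–Blackwell theorem for set optimization with the optimal trade-off exponent.

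## 1. Introduction

Ekeland's variational principle [11] (briefly, EVP) provides, for a lower semicontinuous and lower bounded function on a complete metric space $(X,d)$, a point $\hat x$ from which no move to a point $x$ gains more than $\gamma d(\hat x,x)$. Here $\gamma>0$ may be arbitrarily small. In set optimization the objective is a map $f:X\to 2^Y\setminus\{\emptyset\}$, where $Y$ is ordered by a convex cone $D$. Following Kuroiwa [18], a set $B$ is at least as good as a set $A$, written $B\preceq A$, if $A\subset B+D$.

Ha [15] proved an EVP for this order with a perturbation in one direction. Bednarczuk and Zagrodny [4] replaced the direction by a convex set $H\subset D$ for vector-valued maps. Liu and Ng [19], Tammer and Zălinescu [24], and Flores-Bazán, Gutiérrez and Novo [12] treated set-valued maps with set perturbations. Qiu [20] derived such results from a single pre-order principle. The hypotheses were relaxed further by Qiu [21, 22] and by Hamel and Zălinescu [16]; see [26] for a recent variant. The typical conclusion is
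$$f(x_0)\subset f(\hat x)+\gamma d(x_0,\hat x)H+D,\qquad f(\hat x)\not\subset f(x)+\gamma d(\hat x,x)H+D\quad\forall x\ne\hat x. \tag{1.1}$$

If $f$ is single-valued in $\mathbb R^m$ and $H$ is a compact base of $D$, then (1.1) bounds the size of every Pareto improvement. For set-valued maps this is lost, because (1.1) excludes only improvements which move *all* of $f(\hat x)$. For example, let $X=[0,1]$ and $D=\mathbb R^2_+$, and let $f(x)$ be the segment from $(0,0)$ to $(-x,1)$. The values improve strictly as $x$ increases. Yet the origin is a Pareto minimum of every value. Hence for every $\gamma>0$ and $H\subset D\setminus\{0\}$, the only solution of (1.1) is $\hat x=x_0$, even when $x_0$ is the worst point $0$.

We therefore ask for a principle which bounds the improvement itself. For a modulus $\varphi$, we seek a point $\hat x$ such that
$$x\neq\hat x,\quad f(x)\preceq f(\hat x)\quad\Longrightarrow\quad \varphi\big(d_H(f(\hat x)+D,\,f(x)+D)\big)<\gamma\, d(\hat x,x), \tag{1.2}$$
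where $d_H$ is the Hausdorff distance. The expected choice $\varphi(t)=t$ turns out to be impossible, already for segments in the plane. Our main result, Theorem 5.1, shows that for maps with bounded range the principle (1.2) holds

- for arbitrary values in $\mathbb R^m$ if and only if $\varphi(t)=O(t^m)$;
- for convex values in $\mathbb R^m$ if and only if $\varphi(t)=O(t^{(m+1)/2})$;
- for $N$-point values in $(\mathbb R^m,\mathbb R^m_+)$ if and only if $\varphi(t)=O(t^{\min\{N,m\}})$;
- for $N$-point values in $(\ell^p,\ell^p_+)$ if and only if $\varphi(t)=O(t^{pN})$;
- for polytopes with at most $N$ vertices and a polyhedral cone, with $\varphi(t)=t/\log^\kappa(2+1/t)$ for some $\kappa$.

In the last case a logarithm is needed, but we do not determine its best power. In all cases $\hat x$ improves on a prescribed $x_0$ and satisfies the usual distance estimate. In $\mathbb R^m$ we also bound the trade-off between gain and loss at points whose values are not comparable with $f(\hat x)$.

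The proofs rest on a reverse triangle inequality along chains of sets. Once it is available, the pre-order principle of [20], or the abstract theorems of [6, 16], gives (1.2). For arbitrary and convex values the inequality follows from two known devices: the hypervolume of Zitzler and Thiele [25], and the parallel body used by Dudley [10] and by Bronshtein and Ivanov [7]. Related packing numbers appear in [2]. Finite and polyhedral values need different arguments. The first is a quantitative relative of the multiset order of Dershowitz and Manna [9]. The second is an induction over scales, one step of which resembles the counting of caps of a polytope by Bárány and Larman [3]. The closest result we know is Chazelle's bound on the $s$-energy of averaging systems [8], which concerns a different quantity and assumes a lower bound on the averaging weights.

Section 2 derives the variational principles from the reverse triangle inequality. Section 3 proves the inequality for general, convex and finite values, and Section 4 proves it for polyhedral values. Section 5 establishes sharpness. Section 6 treats minimal and properly minimal solutions.

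## 2. A general set-valued EVP in the Hausdorff distance

Let $Y$ be a real normed space with closed unit ball $\mathbb B$, and let $D\subset Y$ be a closed convex cone. We write $y'\le_D y$ if $y-y'\in D$. Whenever $Y=\mathbb R^m$, we assume that $m\ge2$, the norm is Euclidean, and $D$ is pointed with nonempty interior. In that case we fix $k_0$ with $k_0+\mathbb B\subset D$.

For nonempty bounded sets $A,B\subset Y$, the *gain* in passing from $A$ to $B$ is
$$g(A,B):=\sup_{b\in B}\operatorname{dist}(b,A+D).$$
The *loss* in the same passage is $g(B,A)$. The gain is the excess of $B+D$ over $A+D$. Hence $g$ satisfies the triangle inequality, and $\max\{g(A,B),g(B,A)\}=d_H(A+D,B+D)$. If $B\preceq A$, the loss is zero. It follows that $g(A,B)$ does not decrease when $A$ is replaced by a worse set or $B$ by a better one. Also $g(A,B)\le2R$ for $A,B\subset R\mathbb B$.

A *chain* is a sequence $A_0\succeq A_1\succeq\cdots$. A *modulus* is a nondecreasing function $\varphi:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$.

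**Definition 2.1.** A class $\mathcal A$ of nonempty bounded subsets of $Y$ has the *reverse triangle property* RT$(\varphi)$ if for every $R>0$ there is $C(R)>0$ such that
$$\sum_{i=1}^n\varphi\big(g(A_{i-1},A_i)\big)\le C(R)\,g(A_0,A_n) \tag{2.1}$$
for every finite chain of sets $A_i\in\mathcal A$ contained in $R\mathbb B$.

For $f:X\to\mathcal A$, put $f(X):=\bigcup_x f(x)$ and $g(x,x'):=g(f(x),f(x'))$. We use the continuity notions of [15, 20]. The map $f$ is *$D$-s.l.m.* if $x_n\to x$ and $f(x_{n+1})\preceq f(x_n)$ for all $n$ imply $f(x)\preceq f(x_n)$ for all $n$. It is *$D$-l.s.c.* if $\{x:f(x)\cap(y-D)\ne\emptyset\}$ is closed for every $y$. The second property implies the first.

We need the following special case of [20, Theorem 2.1]. *Let $\sqsubseteq$ be a reflexive and transitive relation on a set $Z$ in which every decreasing sequence has a lower bound. Let $\eta:Z\to\mathbb R$ be bounded, with $\eta(z')<\eta(z)$ whenever $z'\sqsubseteq z$ and $z'\ne z$. Then for each $z_0\in Z$ there is $\hat z\sqsubseteq z_0$ such that $z\sqsubseteq\hat z$ implies $z=\hat z$.*

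**Theorem 2.1.** *Let $(X,d)$ be complete, let $\mathcal A$ have property* RT$(\varphi)$, *and let $f:X\to\mathcal A$ be $D$-s.l.m. with $f(X)\subset R\mathbb B$. Then for any $x_0\in X$ and $\gamma>0$ there exists $\hat x\in X$ such that*

(a) *$f(\hat x)\preceq f(x_0)$ and $\gamma d(x_0,\hat x)\le C(R)\,g(x_0,\hat x)$;*

(b) *$\varphi(g(\hat x,x))<\gamma d(\hat x,x)$ for every $x\ne\hat x$ with $f(x)\preceq f(\hat x)$.*

**Proof.** Put $Z:=\{x:f(x)\preceq f(x_0)\}$. For $x\in Z$, let $V(x)$ be the supremum of the left side of (2.1) over all chains of values of $f$ from $f(x_0)$ to $f(x)$. Then
$$0\le V(x)\le C(R)g(x_0,x)\le 2RC(R),$$
and in particular $V(x_0)=0$. Adding one step to a chain gives
$$V(x')-V(x)\ge\varphi(g(x,x'))\quad\text{if } x\in Z,\ f(x')\preceq f(x). \tag{2.2}$$

On $Z$, define $x'\sqsubseteq x$ by $f(x')\preceq f(x)$ and $\gamma d(x,x')\le V(x')-V(x)$. This relation is reflexive and transitive, and $\eta:=-V$ is strictly monotone.

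Let $(x_n)$ be decreasing. Since $V$ is bounded, $(x_n)$ is Cauchy, with limit $u$, say. As $f$ is $D$-s.l.m., $f(u)\preceq f(x_k)$ for all $k$. So $u\in Z$, and $V(u)\ge V(x_k)$ by (2.2). Therefore
$$\gamma d(x_n,u)=\lim_k\gamma d(x_n,x_k)\le V(u)-V(x_n),$$
that is, $u\sqsubseteq x_n$ for all $n$.

The pre-order principle gives a minimal $\hat x\sqsubseteq x_0$, and (a) follows. If $x\ne\hat x$ and $f(x)\preceq f(\hat x)$, minimality gives $V(x)-V(\hat x)<\gamma d(\hat x,x)$. Now (2.2) yields (b). □

Taking $\gamma=C(R)\epsilon/\lambda$, we obtain the customary localized form.

**Corollary 2.1.** *In Theorem 2.1, let $\epsilon,\lambda>0$ and suppose that $g(x_0,x)\le\epsilon$ whenever $f(x)\preceq f(x_0)$. Then there exists $\hat x$ such that $f(\hat x)\preceq f(x_0)$, $d(x_0,\hat x)\le\lambda$, and*
$$\varphi(g(\hat x,x))\le C(R)\frac{\epsilon}{\lambda}\,d(\hat x,x)\quad\text{whenever } f(x)\preceq f(\hat x).$$

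**Remark 2.1.** The second relation in (1.1) can be obtained at the same point. Let $\xi$ be a continuous linear functional with $\xi\ge0$ on $D$ and $\xi\ge1$ on $H$. In the proof, add $\inf\xi\circ f(x_0)-\inf\xi\circ f(x)$ to $V(x)$. The constant in (a) becomes $C(R)+\|\xi\|$.

Next we remove the restriction to comparable values.

**Lemma 2.1.** *Let $Y=\mathbb R^m$, and let $\mathcal A$ be translation invariant and have property* RT$(\varphi)$. *For every $R>0$ there is $C_0>0$ such that arbitrary sets $A_0,\dots,A_n\in\mathcal A$ contained in $R\mathbb B$ satisfy*
$$\sum_{i=1}^n\varphi\big(g(A_{i-1},A_i)\big)\le C_0\Big(g(A_0,A_n)+\sum_{i=1}^n g(A_i,A_{i-1})\Big).$$

**Proof.** Choose $l_i$ with $g(A_i,A_{i-1})<l_i\le3R$, and put $s_i:=l_1+\dots+l_i$ and $s_0:=0$. Since $l_i\mathbb B\subset D-l_ik_0$, the sets $B_i:=A_i-s_ik_0$ form a chain. Moreover,
$$g(B_{i-1},B_i)\ge g(A_{i-1},A_i),\qquad g(B_0,B_n)\le g(A_0,A_n)+s_n\|k_0\|.$$
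Put $C_1:=C(R+6R\|k_0\|)$. If $s_n\le6R$, the sum to be estimated is at most $C_1(g(A_0,A_n)+s_n\|k_0\|)$.

If $s_n>6R$, divide the steps into consecutive groups in which the sum of the $l_i$ is at most $6R$ and, except in the last group, exceeds $3R$. There are at most $s_n/(2R)$ groups. By the first case each contributes at most $C_1(2R+6R\|k_0\|)$.

Take $C_0:=C_1(1+3\|k_0\|)$ and let each $l_i$ decrease to $g(A_i,A_{i-1})$. □

**Theorem 2.2.** *Let $\mathcal A$, $R$ and $C_0$ be as in Lemma 2.1. Let $(X,d)$ be complete, and let $f:X\to\mathcal A$ be $D$-l.s.c. with $f(X)\subset R\mathbb B$. Then for any $x_0\in X$, $\gamma>0$ and $M\ge C_0$ there exists $\hat x\in X$ such that*

(a) *$\gamma d(x_0,\hat x)+(M-C_0)\,g(\hat x,x_0)\le C_0\,g(x_0,\hat x)$;*

(b) *$\varphi(g(\hat x,x))\le M\,g(x,\hat x)+\gamma d(\hat x,x)$ for every $x\in X$.*

*If $X$ is compact, one may take $\gamma=0$.*

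**Proof.** First we show that
$$x_n\to x\quad\Longrightarrow\quad g(x,x_n)\to0. \tag{2.3}$$
Otherwise, along a subsequence, some points $b_n\in f(x_n)$ converge to a point $b\notin\operatorname{cl}(f(x)+D)$. For each $\epsilon>0$ we have $b_n\le_D b+\epsilon k_0$ for large $n$. As $f$ is $D$-l.s.c., $b+\epsilon k_0\in f(x)+D$. Letting $\epsilon\to0$ gives a contradiction.

Define
$$W(x):=\sup\sum_{i=1}^n\Big[\varphi(g(z_{i-1},z_i))-C_0\,g(z_i,z_{i-1})\Big]-(M-C_0)\,g(x,x_0),$$
where the supremum is over all finite sequences $z_0=x_0,z_1,\dots,z_n=x$ in $X$. By Lemma 2.1,
$$W(x)\le C_0g(x_0,x)-(M-C_0)g(x,x_0),\qquad W(x_0)=0. \tag{2.4}$$
Adding one step and using $g(x',x_0)\le g(x',x)+g(x,x_0)$, we get
$$W(x')-W(x)\ge\varphi(g(x,x'))-Mg(x',x)\quad\forall x,x'\in X. \tag{2.5}$$
In particular $W(x)\ge W(x_n)-Mg(x,x_n)$, so $W$ is upper semicontinuous by (2.3). It is real-valued and bounded above.

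The scalar EVP for $-W$ gives $\hat x$ with $\gamma d(x_0,\hat x)\le W(\hat x)$ and $W(x)-W(\hat x)\le\gamma d(\hat x,x)$ for all $x$. If $X$ is compact and $\gamma=0$, take a maximizer of $W$. Then (a) and (b) follow from (2.4) and (2.5). □

## 3. General, convex and finite values

We consider four translation invariant classes of nonempty sets:

- $\mathcal S$, the bounded sets;
- $\mathcal K$, the bounded sets $A$ for which $A+D$ is convex;
- $\mathcal F_N$, the sets of at most $N$ points;
- $\mathcal P_N$, the convex hulls of at most $N$ points.

From now on $c$ and $C$ denote positive constants, independent of the chain, which may change from line to line. We write $h_K(u):=\sup_{y\in K}\langle u,y\rangle$ for the support function. For compact convex $K,K'\subset\mathbb R^m$ we have $d_H(K,K')=\max_{u\in\mathbb B}|h_K(u)-h_{K'}(u)|$.

**Lemma 3.1.** *Let $A_0,\dots,A_n\in\mathcal K$ be a chain in the unit ball of $\mathbb R^m$, and put $K_i:=\operatorname{cl}(A_i+D)\cap[-2,2]^m$. Then the $K_i$ are increasing compact convex sets, and*
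$$g(A_{i-1},A_i)\le d_H(K_{i-1},K_i),\qquad d_H(K_0,K_n)\le4\sqrt m\;g(A_0,A_n).$$

**Proof.** The first inequality follows from $A_i\subset K_i$ and $K_{i-1}\subset\operatorname{cl}(A_{i-1}+D)$.

Put $\rho:=g(A_0,A_n)$ and fix $a\in A_0$. For $y\in K_n$, choose $z\in\operatorname{cl}(A_0+D)$ with $\|y-z\|\le\rho$. The point $z':=(z+\rho a)/(1+\rho)$ lies in $\operatorname{cl}(A_0+D)$, and its coordinates have modulus at most $(2+2\rho)/(1+\rho)=2$. So $z'\in K_0$. Finally, $\|y-z'\|\le\rho+\rho\|y-a\|\le4\sqrt m\,\rho$. □

**Theorem 3.1.** *In $\mathbb R^m$, the class $\mathcal S$ has property* RT$(t^m)$ *and the class $\mathcal K$ has property* RT$(t^{(m+1)/2})$.

**Proof.** By dilation we may assume that $R=1$. Put $\delta_i:=g(A_{i-1},A_i)\le2$ and $\rho:=g(A_0,A_n)$.

*The class $\mathcal S$.* Put $E_i:=\operatorname{cl}(A_i+D)$ and $v_i:=\operatorname{vol}(E_i\cap3\mathbb B)$. If $b\in A_i$ has distance $\delta>0$ from $E_{i-1}$, then
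$$b+(D\cap\delta\operatorname{int}\mathbb B)\subset(E_i\setminus E_{i-1})\cap3\mathbb B.$$
Hence $v_i-v_{i-1}\ge\operatorname{vol}(D\cap\mathbb B)\,\delta_i^m$.

On the other hand, $E_n\subset E_0+\rho\mathbb B\subset E_0-\rho k_0$. Since $E_0+\mathbb R_+k_0=E_0$, each line parallel to $k_0$ meets $(E_0-\rho k_0)\setminus E_0$ in an interval of length at most $\rho\|k_0\|$. Fubini's theorem gives $v_n-v_0\le C\rho$, and (2.1) follows.

*The class $\mathcal K$.* With $K_i$ as in Lemma 3.1, put $v_i:=\operatorname{vol}(K_i+\mathbb B)$. If $\delta_i>0$, there are a unit vector $u$ and $b\in K_i$ with $\langle u,b\rangle\ge h_{K_{i-1}}(u)+\delta_i$. The cap
$$\{y\in b+\mathbb B:\ \langle u,y-b\rangle>1-\delta_i/2\}$$
lies in $K_i+\mathbb B$ and misses $K_{i-1}+\mathbb B$. Up to a null set it contains a cone of height $\delta_i/2$ and base radius $\sqrt{\delta_i/2}$. Hence $v_i-v_{i-1}\ge c\,\delta_i^{(m+1)/2}$.

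Put $r:=4\sqrt m\,\rho$ and fix $a\in K_0$. By Lemma 3.1,
$$K_n+\mathbb B-a\subset K_0-a+(1+r)\mathbb B\subset(1+r)(K_0-a+\mathbb B).$$
Thus $v_n-v_0\le((1+r)^m-1)v_0\le C\rho$. □

For finite values the exponent can be bounded independently of the dimension.

**Theorem 3.2.** *Let $Y$ be a normed space and $p\ge1$. Suppose that there is a function $\xi:Y\to\mathbb R$, Lipschitz on bounded sets, such that*
$$\|y-y'\|^p\le\xi(y)-\xi(y')\quad\text{whenever } y'\le_D y. \tag{3.1}$$
*Then $\mathcal F_N$ has property* RT$(t^{pN})$.

**Proof.** Let $A_0,\dots,A_n\in\mathcal F_N$ be a chain in $R\mathbb B$. Put $\rho:=g(A_0,A_n)$ and $w_i:=g(A_{i-1},A_i)^p\le\rho^p$. We may assume that $\rho>0$. Let $\Omega$ be the larger of $(2R)^p$ and the oscillation of $\xi$ on $R\mathbb B$.

Regard the points of $A_i$ as the *nodes of level $i$*, with different levels kept disjoint. To each node $a$ of level $i<n$ assign a *successor* $a'$ of level $i+1$ with $a'\le_D a$. By (3.1), $\xi$ does not increase along successors. The *tree* $T(z)$ consists of the node $z$ and all nodes from which $z$ is reached by following successors. Its levels form an interval of integers. Its *width* is the largest number of its nodes on one level.

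For $1\le i\le n$, *mark* a node $b_i$ of level $i$ with $\operatorname{dist}(b_i,A_{i-1}+D)^p=w_i$. We claim that
$$w_i\le\xi(a)-\xi(z)\quad\text{if $a$ has level $i-1$ and } a,b_i\in T(z). \tag{3.2}$$
Indeed, $b_i-z\in D$, so
$$\|a-z\|=\|b_i-(a+b_i-z)\|\ge\operatorname{dist}(b_i,A_{i-1}+D).$$
Since $z\le_Da$, (3.1) gives (3.2).

Define $c_1:=1$ and $c_k:=1+2(k-1)(c_{k-1}+1)$. Let $T$ be a tree of width at most $k$, with levels $s,\dots,r$. Let $a_s,\dots,a_r$ be a path of successors from its lowest level to its root. We prove by induction on $k$ that
$$\sum_{i>s,\ b_i\in T}w_i^k\le c_k\,\Omega^{k-1}\big(\xi(a_s)-\xi(a_r)\big). \tag{3.3}$$
At most one marked node has level $s$, so (3.3) implies
$$\sum_{b_i\in T}w_i^k\le(c_k+1)\Omega^k. \tag{3.4}$$

If $b_i=a_i$ and $i>s$, then $w_i\le\xi(a_{i-1})-\xi(a_i)$ by (3.2). So the marked nodes on the path contribute at most $\Omega^{k-1}(\xi(a_s)-\xi(a_r))$. This settles the case $k=1$.

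For $k>1$, the nodes off the path split into disjoint trees $T'$ whose roots have their successors on the path. The path meets every level of $T$, so each $T'$ has width at most $k-1$. If $T'$ has levels $s',\dots,r'$, put
$$\Delta(T'):=\xi(a_{\max\{s'-1,s\}})-\xi(a_{r'+1}).$$
If $b_i\in T'$ and $i>s$, both $a_{i-1}$ and $b_i$ lie in $T(a_{r'+1})$. Hence $w_i\le\Delta(T')$ by (3.2). By (3.4) for $k-1$, the tree $T'$ contributes at most $(c_{k-1}+1)\Omega^{k-1}\Delta(T')$ to the left side of (3.3).

The increment $\xi(a_{i-1})-\xi(a_i)$ occurs in $\Delta(T')$ only if $T'$ has a node of level $i-1$ or $i$. At most $2(k-1)$ of the trees have such a node. Therefore
$$\sum_{T'}\Delta(T')\le2(k-1)\big(\xi(a_s)-\xi(a_r)\big),$$
and (3.3) is proved.

Now choose $a_0\in A_0$ minimizing $\xi$, and follow its successors to $a_n$. There is $y\in A_0+D$ with $\|y-a_n\|\le2\rho$. Then $\xi(a_0)\le\xi(y)$ and $\|y\|\le5R$, so $\xi(a_0)-\xi(a_n)\le C\rho$. By (3.3), the marked nodes of $T(a_n)$ contribute at most $C\rho$ to $\sum w_i^N$.

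The remaining nodes form at most $N-1$ trees, each of width at most $N-1$. By (3.4) and $w_i\le\rho^p$, each contributes at most $(c_{N-1}+1)\Omega^{N-1}\rho^p\le C\rho$. □

**Remark 3.1.** Condition (3.1) holds with $p=1$ and a linear $\xi$ if $D$ has a bounded base. Hence in $\mathbb R^m$ the class $\mathcal F_N$ has property RT$(t^{\min\{N,m\}})$.

For the positive cone of $L^p(\mu)$, $1\le p<\infty$, take $\xi(y):=2^{p-1}\int|y|^{p-1}y\,d\mu$. Then (3.1) follows from the inequality $(a-b)^p\le2^{p-1}(|a|^{p-1}a-|b|^{p-1}b)$ for real $a\ge b$. The Lipschitz condition follows from Hölder's inequality.

## 4. Polyhedral values

For polytopes, the exponent of Theorem 3.2 can be lowered to any number greater than $1$. Put
$$\Lambda(t):=\log(2+1/t),\qquad \varphi_\kappa(t):=t/\Lambda(t)^\kappa\quad(t>0),\qquad\varphi_\kappa(0):=0.$$

In the next two lemmas, $\mathcal G$ is a finite family of polytopes in the unit ball of $\mathbb R^m$. It is totally ordered by inclusion, and each member has at most $N$ vertices. A subfamily is *$t$-separated* if its members have mutual Hausdorff distances at least $t$. Let $\nu(t)$ be the largest cardinality of such a subfamily.

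Given $s>0$, go through $\mathcal G$ in increasing order, and begin a new block whenever the distance from the first member of the current block reaches $s$. This splits $\mathcal G$ into at most $\nu(s)$ *blocks*, each of diameter less than $s$.

**Lemma 4.1.** *Let $L\ge1$ and $0<t\le s\le Lt$. Then $\nu(t)\le C\Lambda(t)^N\nu(s)$, where $C$ depends only on $N$ and $L$.*

**Proof.** Let $Q_0\subset\dots\subset Q_l$ be a $t$-separated subfamily of one block. For $1\le i\le l$, choose a unit vector $u_i$ and $b_i\in Q_i$ with
$$\langle u_i,b_i\rangle=h_{Q_i}(u_i)\ge h_{Q_{i-1}}(u_i)+t.$$
The affine function $\sigma_i(y):=h_{Q_l}(u_i)-\langle u_i,y\rangle$ takes values in $[0,2]$ on $Q_l$. Moreover,
$$\sigma_i(b_i)\le Lt,\qquad \sigma_i(b_j)\ge\sigma_i(b_i)+t\quad(1\le j<i). \tag{4.1}$$

Write $Q_l=\operatorname{conv}\{v_1,\dots,v_N\}$ and $b_i=\sum_r\lambda_{ir}v_r$ with convex weights. Cover $[0,1]$ by $[0,t/(6N)]$ and at most $C\Lambda(t)$ further intervals whose endpoints have ratio $1+1/(3L)$.

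Suppose that $j<i$ and that, for every $r$, the weights $\lambda_{jr}$ and $\lambda_{ir}$ lie in a common interval. Then
$$\lambda_{jr}\le\Big(1+\frac1{3L}\Big)\lambda_{ir}+\frac t{6N}\quad\forall r,$$
and so
$$\sigma_i(b_j)\le\Big(1+\frac1{3L}\Big)\sigma_i(b_i)+\frac t3\le\sigma_i(b_i)+\frac{2t}3.$$
This contradicts (4.1). Hence $l+1\le C\Lambda(t)^N$, and we sum over the blocks. □

The next lemma shows that $\nu(t)$ grows only linearly in $1/t$ over a range of scales at which no new vertex becomes visible.

**Lemma 4.2.** *Let $1\le k\le N$, $\alpha\ge0$ and $\beta>0$. Suppose that each $P\in\mathcal G$ contains a $k$-point set $W(P)$ such that*

(i) *$P\subset\operatorname{conv}W(P)+\alpha\mathbb B$;*

(ii) *if $k\ge2$, each point of $W(P)$ has distance at least $\beta$ from the convex hull of the others.*

*If $t>0$ and $8(m+1)\alpha\le t\le s\le\beta/40$, then $\nu(t)\le C(s/t)\nu(s)$, where $C$ depends only on $m$ and $N$.*

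**Proof.** Fix a block with first member $P_*$, and write $W_*:=W(P_*)=\{w_1,\dots,w_k\}$. By (ii) there are $u_j\in\mathbb B$ with $\langle u_j,w_j-w_l\rangle\ge\beta$ for all $l\ne j$. (If $k=1$, take $u_1=0$.) Define convex bodies
$$U_j:=\{u\in\mathbb B:\ \langle u,w_j-w_l\rangle\ge\beta/4\ \ \forall l\ne j\}.$$
Then $u_j\in U_j$.

*Step 1: matching the vertices.* Let $P$ belong to the block, and put $W:=W(P)$. By (i),
$$h_W\le h_P\le h_W+\alpha\quad\text{on }\mathbb B. \tag{4.2}$$
Hence $d_H(\operatorname{conv}W,\operatorname{conv}W_*)\le s+\alpha\le\beta/20$. For each $w\in W$, fix convex weights $\lambda_l(w)$ with $\|w-\sum_l\lambda_l(w)w_l\|\le\beta/20$. If $u\in\mathbb B$ and $\langle u,w\rangle=h_W(u)$, then
$$\sum_l\lambda_l(w)\big(h_{W_*}(u)-\langle u,w_l\rangle\big)\le\beta/10. \tag{4.3}$$

When $u\in U_j$, this forces $\lambda_j(w)\ge3/5$. Thus the $k$ disjoint sets $\{w\in W:\lambda_j(w)>1/2\}$ are nonempty. Since $W$ has exactly $k$ points, they are singletons $\{w_j(P)\}$ and they exhaust $W$. We conclude that
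$$h_W(u)=\langle u,w_j(P)\rangle\quad\forall u\in U_j. \tag{4.4}$$

Conversely, suppose that $u\in\mathbb B$ and $h_W(u)=\langle u,w_j(P)\rangle$. Then (4.3) gives $\langle u,w_j-w_l\rangle\ge-\beta/5$ for all $l$, so
$$(u+u_j)/2\in U_j. \tag{4.5}$$

*Step 2: a potential on the block.* Let $z_j$ be the centroid of $U_j$. By Minkowski's theorem (see [5, §34]), $z_j-(u-z_j)/m\in U_j$ for every $u\in U_j$. Hence an affine function which is nonnegative on $U_j$ is bounded there by $m+1$ times its value at $z_j$. Put
$$\Psi(P):=\sum_{j=1}^k h_P(z_j).$$

Let $P\subset P'$ belong to the block, and define $\ell_j(u):=\langle u,w_j(P')-w_j(P)\rangle+\alpha$. By (4.2) and (4.4),
$$0\le\ell_j\le h_{P'}-h_P+2\alpha\quad\text{on }U_j.$$
Given $u\in\mathbb B$, choose $j$ such that $w_j(P')$ maximizes $\langle u,\cdot\rangle$ on $W(P')$. Using (4.2), and (4.5) for $P'$, we obtain
$$h_{P'}(u)-h_P(u)\le\ell_j(u)=2\ell_j\Big(\frac{u+u_j}2\Big)-\ell_j(u_j)\le2(m+1)\ell_j(z_j).$$
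All terms of $\Psi$ increase with $P$. Therefore
$$d_H(P,P')\le2(m+1)\big(\Psi(P')-\Psi(P)+2\alpha\big).$$

If $d_H(P,P')\ge t$, it follows that $\Psi(P')-\Psi(P)\ge t/(4m+4)$. The oscillation of $\Psi$ on the block is at most $ks$. So a $t$-separated subfamily of the block has at most $1+(4m+4)ks/t$ members. Summing over the blocks completes the proof. □

**Theorem 4.1.** *Let $P_0\subset\dots\subset P_n$ be polytopes in the unit ball of $\mathbb R^m$, each with at most $N$ vertices, and let $\kappa:=N^2+1$. Then*
$$\sum_{i=1}^n\varphi_\kappa\big(d_H(P_{i-1},P_i)\big)\le C\,d_H(P_0,P_n),$$
*where $C$ depends only on $m$ and $N$.*

**Proof.** Put $\rho:=d_H(P_0,P_n)\le2$. We may assume that $\rho>0$. Fix $0<\epsilon\le\rho$. We first show that the counting function of the whole family satisfies
$$\nu(\epsilon)\le C\,\frac\rho\epsilon\,\Lambda(\epsilon)^{N^2-1}. \tag{4.6}$$

For a member $P$, let $W_N$ be a list of $N$ points, possibly with repetitions, whose convex hull is $P$. For $k=N,\dots,2$, obtain $W_{k-1}$ from $W_k$ by deleting an entry whose distance $r_k$ from the convex hull of the other entries is least. Deleting an entry can only increase the corresponding distances of the remaining entries. Hence $r_N\le\dots\le r_2\le2$. Also
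$$P\subset\operatorname{conv}W_k+(r_{k+1}+\dots+r_N)\mathbb B.$$

Let $\bar r_k$ be the least of the numbers $\epsilon,2\epsilon,4\epsilon,\dots$ which is at least $r_k$. Sort the polytopes according to $(\bar r_2,\dots,\bar r_N)$. This gives at most $C\Lambda(\epsilon)^{N-1}$ classes. Fix one class $\mathcal G$, with counting function $\nu_{\mathcal G}$.

Put $\bar r_1:=\infty$, $\bar r_{N+1}:=0$ and $L:=\max\{80,8(m+1)N\}$. The intervals
$$I_k:=[L\bar r_{k+1},\ \bar r_k/L]\quad(1\le k\le N),\qquad J_k:=[\bar r_k/L,\ L\bar r_k]\quad(2\le k\le N),$$
some of which may be empty, cover $(0,\infty)$. Let $\epsilon\le t\le s<\infty$.

If $t,s\in J_k$, then $s\le L^2t$, and Lemma 4.1 gives
$$t\,\nu_{\mathcal G}(t)\le C\Lambda(\epsilon)^N s\,\nu_{\mathcal G}(s).$$

If $t,s\in I_k$ and $k\ge2$, then $\bar r_k>\epsilon$, so $r_k>\bar r_k/2$ for every member of $\mathcal G$. Thus Lemma 4.2 applies with $W(P)=W_k$, $\alpha=N\bar r_{k+1}$ and $\beta=\bar r_k/2$. For $k=1$ it applies with the same $\alpha$ and $\beta=40s$. In both cases
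$$t\,\nu_{\mathcal G}(t)\le C\,s\,\nu_{\mathcal G}(s).$$

Pass from $\epsilon$ to $2\rho$ through these intervals, using each at most once. Since $\nu_{\mathcal G}(2\rho)=1$, we get
$$\epsilon\,\nu_{\mathcal G}(\epsilon)\le C\rho\,\Lambda(\epsilon)^{N(N-1)}.$$
Summing over the classes proves (4.6).

Finally, put $\epsilon_j:=2^{-j}\rho$ for $j\ge1$. The polytopes $P_i$ with $\epsilon_j<d_H(P_{i-1},P_i)\le2\epsilon_j$ are $\epsilon_j$-separated. We have $\Lambda(\epsilon_j)\le2\Lambda(2\epsilon_j)$ and $\Lambda(\epsilon_j)\ge cj$. By (4.6), these indices $i$ contribute at most
$$\varphi_\kappa(2\epsilon_j)\,\nu(\epsilon_j)\le C\rho\,\Lambda(\epsilon_j)^{-2}\le C\rho j^{-2}.$$
Summation over $j$ finishes the proof. □

**Theorem 4.2.** *Let $D\subset\mathbb R^m$ be polyhedral. Then $\mathcal P_N$ has property* RT$(\varphi_\kappa)$ *for some $\kappa$ depending only on $N$ and $D$. In particular, it has property* RT$(t^q)$ *for every $q>1$.*

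**Proof.** Dilating the argument of $\varphi_\kappa$ changes it by a bounded factor, so we may take $R=1$. Let $D$ have $r$ generators. For $A\in\mathcal P_N$, each facet hyperplane of $A+D$ is determined by $m$ of its generating points and rays. So $A+D$ has at most $\binom{N+r}{m}$ facets. Consequently the sets $K_i$ of Lemma 3.1 are polytopes whose number of vertices is bounded in terms of $N$, $r$ and $m$. Apply Theorem 4.1 to the polytopes $K_i/(2\sqrt m)$, and use the two inequalities of Lemma 3.1. □

**Remark 4.1.** A bound on the number of inequalities defining a polytope bounds its number of vertices. Hence Theorems 2.1, 2.2 and 4.2 apply to the values
$$f(x)=\{T(x)z:\ A(x)z\le b(x)\}$$
of parametric multiobjective linear programs of fixed size with nonempty bounded feasible sets. The data may depend on $x$ in any way for which $f$ has bounded range and the required semicontinuity.

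## 5. Sharpness of the exponents

Call a modulus $\varphi$ *admissible* for $\mathcal A$ if some point satisfies conclusion (b) of Theorem 2.1 for every complete metric space $X$, every $D$-s.l.m. map $f:X\to\mathcal A$ with $f(X)$ bounded, and every $\gamma>0$. The symbol $O$ refers to $t\to0$.

**Theorem 5.1.** *Let $\varphi$ be a modulus.*

(i) *In $\mathbb R^m$, $\varphi$ is admissible for $\mathcal S$ if and only if $\varphi(t)=O(t^m)$.*

(ii) *In $\mathbb R^m$, $\varphi$ is admissible for $\mathcal K$ if and only if $\varphi(t)=O(t^{(m+1)/2})$.*

(iii) *For $D=\mathbb R^m_+$, $\varphi$ is admissible for $\mathcal F_N$ if and only if $\varphi(t)=O(t^{\min\{N,m\}})$.*

(iv) *For $Y=\ell^p$, $1\le p<\infty$, and $D=\ell^p_+$, $\varphi$ is admissible for $\mathcal F_N$ if and only if $\varphi(t)=O(t^{pN})$.*

(v) *For $D=\mathbb R^m_+$ and $N\ge2$, $\varphi$ is admissible for $\mathcal P_N$ if $\varphi=O(\varphi_\kappa)$, with $\kappa$ as in Theorem 4.2, and only if $\varphi=O(\varphi_1)$. In particular, $t^q$ is admissible if and only if $q>1$.*

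*Under each sufficient condition, property* RT$(\varphi)$ *holds, and so does the whole of Theorem 2.1.*

The counterexamples come from the following lemma.

**Lemma 5.1.** *Let $\mathcal A$ be translation invariant, $A^*\in\mathcal A$ and $R>0$. Suppose that one of the following conditions holds.*

(A) *For each $r\in(0,1)$ there is a finite chain of members of $\mathcal A$ in $R\mathbb B$, from $A^*$ to a translate $A^*-v$ with $\|v\|\le r$, such that $\sum\varphi(g(A_{i-1},A_i))\ge1$.*

(B) *For each small $t>0$ there is a finite chain of members of $\mathcal A$ in $R\mathbb B$, from $A^*$ to a translate $A^*-v$ with $\|v\|\le4t$, which has at least $n(t)$ steps of gain at least $t$. Moreover, $\limsup_{t\to0}n(t)\varphi(t)/t=\infty$.*

*Then there is a $D$-l.s.c. map $f:[0,\infty)\to\mathcal A$ with bounded range such that for every $\hat x$ some $x>\hat x$ satisfies*
$$f(x)\preceq f(\hat x),\qquad\varphi(g(\hat x,x))\ge x-\hat x.$$
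*In particular, $\varphi$ is not admissible.*

**Proof.** Under (B), join $\lfloor r/(4t)\rfloor$ successive translates of the given chain. For a suitable $t$ this gives (A), with $R+1$ in place of $R$.

Under (A), join translates of the chains for $r=2^{-j}$, $j\ge1$. We get an infinite chain $(A_i)$ in a fixed ball with $\sum\varphi(g(A_{i-1},A_i))=\infty$. Put
$$x_0:=0,\qquad x_i:=x_{i-1}+\varphi(g(A_{i-1},A_i)),\qquad f(x):=A_i\ \text{ for } x_i\le x<x_{i+1}.$$
Each set $\{x:f(x)\cap(y-D)\ne\emptyset\}$ is empty or a closed half-line, so $f$ is $D$-l.s.c. If $x_i\le\hat x<x_{i+1}$, then $x:=x_{i+1}$ has the required properties. □

**Proof of Theorem 5.1.** If $\varphi=O(\psi)$ for two moduli, then $\varphi\le C\psi$ on every bounded interval. So the sufficiency assertions follow from Theorems 2.1, 3.1, 3.2 and 4.2 and Remark 3.1. We prove necessity, assuming in each case that the stated necessary condition fails.

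*Cases* (i) *and* (ii). The interiors of $D$ and of its dual cone $D^+$ meet. Otherwise separation would give $u\ne0$ which is nonnegative on $D$ and nonpositive on $D^+$, whence $\langle u,u\rangle\le0$. Take a common interior point as the direction of the last axis. In orthonormal coordinates $(z,s)\in\mathbb R^{m-1}\times\mathbb R$ we then have
$$(0,1)\in D\subset\{(z,s):s\ge a\|z\|\}$$
for some $0<a\le1$.

Put $\Theta:=[0,1]^{m-1}$. For an $a$-Lipschitz function $\phi$ on $\Theta$, let $G(\phi)$ be its graph. Every $(z,s)\in G(\phi)+D$ satisfies $s\ge\phi(z_0)-a\|z-z_0\|$ for all $z_0\in\Theta$. Hence, for two such functions,
$$\tfrac12\max_\Theta(\phi-\phi')^+\le g\big(G(\phi),G(\phi')\big)\le\max_\Theta(\phi-\phi')^+. \tag{5.1}$$
If $\phi'\le\phi$, then $G(\phi')\preceq G(\phi)$. If $\phi$ is convex, then $G(\phi)+D=\operatorname{epi}\phi+D$ is convex.

Put $\phi^*(z):=a\|z\|^2/(4m)$. This function is $(a/2)$-Lipschitz on $\Theta$ and strongly convex. Fix a smooth $\psi:\mathbb R^{m-1}\to[0,1]$, supported in the open unit ball, with $\psi(0)=1$.

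Let $\theta:=1$ in case (i) and $\theta:=1/2$ in case (ii). The exponent in question is then $q=1+\theta(m-1)$. Given $L\ge1$, let $t$ be so small that $w:=Lt^\theta\le1/2$. Let $z_1,\dots,z_n$ be the points of $\Theta\cap2w\mathbb Z^{m-1}$, so that
$$n\ge(2w)^{1-m}=(2L)^{1-m}t^{1-q}.$$
Put
$$\sigma_i(z):=4t\sum_{l\le i}\psi\Big(\frac{z-z_l}{w}\Big),\qquad0\le i\le n. \tag{5.2}$$
The summands have disjoint supports. Thus $0\le\sigma_i\le4t$ and $\|\nabla\sigma_i\|\le C/L$. In case (ii) we also have $\|\nabla^2\sigma_i\|\le C/L^2$.

Fix $L$ large. Then every $\phi^*-\sigma_i$ is $a$-Lipschitz, and in case (ii) it is convex. By (5.1), the chain
$$G(\phi^*)\succeq G(\phi^*-\sigma_1)\succeq\dots\succeq G(\phi^*-\sigma_n)\succeq G(\phi^*-4t)$$
has at least $ct^{1-q}$ steps of gain at least $t$. Since $\varphi(t)\ne O(t^q)$, condition (B) holds.

*Cases* (iii) *and* (iv). Put $k:=\min\{N,m\}$ in case (iii) and $k:=N$ in case (iv). For $j\in\mathbb N_0^k$, define the $k$-point set
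$$E(j):=\{j\}\cup\{(j_1,\dots,j_{l-1},j_l+1,0,\dots,0):1\le l<k\}.$$
A point $z\in\mathbb N_0^k$ is coordinatewise at least some point of $E(j)$ if and only if $z\ge j$ lexicographically.

Let $0<t\le r<1$. Define $\iota:\mathbb N_0^k\to Y$ and an integer $n$ by
$$\iota(z):=t\sum_{l=1}^kz_le_l,\qquad n:=\lfloor r/t\rfloor\qquad\text{in case (iii)},$$
$$\iota(z):=t\sum_{l=1}^k\sum_{i=1}^{z_l}e_{l,i},\qquad n:=\lfloor(r/t)^p\rfloor\qquad\text{in case (iv)}.$$
Here the $e_l$, respectively the $e_{l,i}$, are distinct coordinate vectors. The map $\iota$ is increasing, and $\operatorname{dist}(\iota(z),\iota(z')+D)\ge t$ unless $z\ge z'$ coordinatewise. Hence, if $j'<j$ lexicographically, then $\iota(E(j'))\preceq\iota(E(j))$, with gain at least $t$.

Let $j$ run through $\{0,\dots,n\}^k$ in decreasing lexicographic order, from $(n,0,\dots,0)$ to $0$. This gives a chain with at least $n^k$ steps, in a ball independent of $r$ and $t$. Put $v:=\iota(n,0,\dots,0)$, so that $\|v\|\le r$. The first and last members may be replaced by $\{v\}$ and $\{0\}$ without changing their sums with $D$. For a suitable $t$ we have $n^k\varphi(t)\ge1$. After translation by $-v$, condition (A) holds with $A^*=\{0\}$.

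*Case* (v). We use only the first two coordinates. Put $n:=\lfloor\log_2(1/(3t))\rfloor$ and
$$A_i:=\operatorname{conv}\{(0,0),\,(-3t,2^{-i})\},\qquad0\le i\le n. \tag{5.3}$$
Then $\{0\}\succeq A_0\succeq\dots\succeq A_n\succeq\{(-3t,0)\}$. For $1\le i\le n$, the functional $u:=(1,3t\,2^{i-1})$ is nonnegative on $A_{i-1}+D$ and has norm at most $3/2$. It takes the value $-3t/2$ at $(-3t,2^{-i})$. Hence $g(A_{i-1},A_i)\ge t$. Since $\varphi\ne O(\varphi_1)$, condition (B) holds. □

**Remark 5.1.** The counterexamples have zero loss, so they also defeat conclusion (b) of Theorem 2.2 for $\gamma<1$ and every $M$. Two other restrictions are needed as well.

First, no modulus is admissible for compact convex values in $\ell^p$. The sets $\operatorname{conv}\{-e_1,\dots,-e_i\}$, $i\geq1$, form an infinite chain in which every gain is at least $1$.

Second, boundedness of $f(X)$ cannot be weakened to the lower boundedness assumed in [20], whatever the modulus. In (5.3), the index may start at any negative integer. This gives arbitrarily many steps of gain at least $t$, all within $(-3t,0)+D$. Joining translates of such chains for summable values of $t$, as in Lemma 5.1, gives a counterexample with $f(X)\subset y+D$ for some $y$.

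## 6. Minimal and properly minimal solutions

In this section $f(x)+D$ is closed for every $x$. A point $\hat x$ is a *minimal solution* if $f(x)\preceq f(\hat x)$ implies $f(\hat x)\preceq f(x)$. We first give an existence theorem of Takahashi's type [23], which requires no compactness.

**Corollary 6.1.** *Under the assumptions of Theorem 2.1, suppose that for some $\gamma>0$ every nonminimal point $x$ admits $x'\ne x$ with*
$$f(x')\preceq f(x),\qquad\gamma d(x,x')\le\varphi(g(x,x')).$$
*Then the set $\operatorname{Min}f$ of minimal solutions is nonempty, and for every $x_0\in X$,*
$$\operatorname{dist}(x_0,\operatorname{Min}f)\le\frac{C(R)}\gamma\,\sup\{g(x_0,x):f(x)\preceq f(x_0)\}.$$

**Proof.** The point $\hat x$ given by Theorem 2.1 is minimal by (b). The estimate follows from (a). □

The maps constructed in Section 5 satisfy this descent condition and have no minimal solution. So the exponents are optimal for Corollary 6.1 as well.

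**Definition 6.1.** A point $\hat x$ is *$\varphi$-proper* if there is $M>0$ such that $\varphi(g(\hat x,x))\le M\,g(x,\hat x)$ for all $x\in X$.

Every $\varphi$-proper point is minimal. For a single-valued map, $D=\mathbb R^m_+$ and $\varphi(t)=t$, this is Geoffrion's proper efficiency [13]. Higher-order versions for vector problems were studied in [14], and other extensions to set optimization in [17]. The next result is a counterpart of the density theorem of Arrow, Barankin and Blackwell [1].

**Theorem 6.1.** *Let $Y=\mathbb R^m$ and let $\varphi$ be a modulus. Let either $\mathcal A=\mathcal S$ and $q=m$, or $\mathcal A=\mathcal K$ and $q=(m+1)/2$.*

(i) *Suppose that $\varphi(t)=O(t^q)$, that $X$ is a nonempty compact metric space, and that $f:X\to\mathcal A$ is $D$-l.s.c. with bounded range. Then $\varphi$-proper points exist. For every minimal solution $x_0$, there are $\varphi$-proper points $x_n$ with $d_H(f(x_n)+D,f(x_0)+D)\to0$.*

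(ii) *If $\varphi(t)\ne O(t^q)$, there are a compact metric space $X$ and a compact-valued map $f:X\to\mathcal A$, continuous for the Hausdorff distance, which has no $\varphi$-proper point.*

**Proof.** (i) Apply Theorem 2.2 at any $x_0$, with $\gamma=0$ and $M=C_0+n$. We obtain $\varphi$-proper points $x_n$ with $g(x_n,x_0)\le2RC_0/n$. Pass to a subsequence converging to some $u$. By (2.3),
$$g(u,x_0)\le g(u,x_n)+g(x_n,x_0)\to0.$$
Hence $f(u)\preceq f(x_0)$. If $x_0$ is minimal, then $g(x_0,u)=0$, and so $g(x_0,x_n)\le g(u,x_n)\to0$.

(ii) For each $j\ge1$, carry out the construction (5.2) with $L=2^jL_0$ and a number $t=t_j\le2^{-j}$ to be chosen below. Denote the resulting functions by $\sigma_{j,i}$, $0\le i\le n_j$. We have $n_j\ge2$ and $4t_j/n_j\le C_jt_j^q$, where $C_j$ does not depend on $t_j$. Put
$$\chi_{j,i}:=\frac{4t_j\,i}{n_j}-\sigma_{j,i},\qquad X:=\prod_{j\ge1}\{0,\dots,n_j\},\qquad f(x):=G\Big(\phi^*+\sum_j\chi_{j,x_j}\Big),$$
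and give $X$ the product topology.

Since $|\chi_{j,i}|\le4t_j$, the series converges uniformly and $f$ is continuous. The derivative bounds following (5.2) are summable in $j$. If $L_0$ is large, every function $\phi^*+\sum_j\chi_{j,x_j}$ is therefore $a$-Lipschitz, and it is convex when $\mathcal A=\mathcal K$. Since $\varphi(t)\ne O(t^q)$, we can choose $t_j$ so that $\varphi(t_j)>jC_jt_j^q$.

Given $x\in X$ and $j$, obtain $x'$ by increasing $x_j$ by one, modulo $n_j+1$.

- If $x_j<n_j$, the function falls by $4t_j(1-1/n_j)\ge2t_j$ at the centre of the new bump. It rises nowhere by more than $4t_j/n_j$.
- If $x_j=n_j$, the function falls by $4t_j-\sigma_{j,n_j}\ge0$. This equals $4t_j$ midway between two adjacent grid points.

In both cases (5.1) gives $g(x,x')\ge t_j$ and $g(x',x)\le C_jt_j^q$. Therefore
$$\varphi(g(x,x'))>j\,g(x',x).$$
As $j$ is arbitrary, $x$ is not $\varphi$-proper. □

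In particular, a continuous set optimization problem on a compact space, with compact convex values in the plane, may have no solution with a linear trade-off bound. Solutions satisfying $g(\hat x,x)\le M\,g(x,\hat x)^{2/3}$ for all $x$ and some $M$ always exist, and the exponent $2/3$ is the best possible.
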